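# A trichotomy of link functions for semi-parametric inference in adaptive experiments with i.i.d. noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the treatment effect $\theta^*$ in the model $y=g(\theta^*a+h^*(z))+\varepsilon$, where contexts $z$ and treatments $a$ are chosen adaptively and the selection probabilities are known. The link $g$ is known and smooth with $g'>0$, its argument lies in a compact interval, and the noise is i.i.d. and sub-Gaussian with unknown law. For non-linear links, the existing guarantee for this model requires a pilot estimate of $h^*$ with error $o(n^{-1/4})$. For every link, we determine exactly which sup-norm pilot accuracies $\delta_n$ permit uniformly $\sqrt n$-consistent estimation, when the selection probabilities are bounded below and nothing else is known about $h^*$. There are three cases. Affine, exponential and square-root links need no pilot. For every other link with nowhere vanishing curvature, it is necessary and sufficient that $\delta_n=O(n^{-\alpha})$ for *some* $\alpha>0$. For all remaining links, it is necessary and sufficient that $\delta_n=O(n^{-1/4})$. Under a curvature condition and non-degenerate noise, we also construct an asymptotically normal estimator for any given polynomial pilot rate, allowing selection probabilities as small as $n^{-2t}$ with $t<1/2$.

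## 1. Introduction

A basic question in semi-parametric statistics is how well a nuisance function must be estimated before a low-dimensional target can be estimated at the parametric rate. The usual answer, based on Neyman orthogonality, is that an error of $o(n^{-1/4})$ is enough [5]. This requirement excludes rough nuisance functions and dense high-dimensional ones, so it matters whether it is necessary.

We address this question in the generalized partial linear model
$$y_i=g\big(\theta^*_{a_i}+h^*(z_i)\big)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $a_i\in\{0,\dots,K\}$ is a treatment arm, arm $0$ is a control with $\theta_0^*=0$, and the noise is i.i.d. Both the context $z_i$ and the arm $a_i$ may depend on all earlier data. For example, a trial may recruit and assign patients according to the responses observed so far.

Lin, Khamaru and Wainwright [15] developed asymptotically normal estimators for this model when the selection probabilities are known. Their results contain a marked contrast. For the identity link, any consistent pilot estimate of $h^*$ suffices. For a non-linear link, they need a sup-norm error of $o_p(n^{-1/4})$, more exploration, and two further identifiability conditions.

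We show that under i.i.d. noise, the pilot requirement is not governed by linearity. The links fall into exactly three classes, and the rate $n^{-1/4}$ is necessary only when $g''$ has a zero.

### 1.1. Why curvature can help

Consider i.i.d. data with a constant pilot $\eta$ and constant selection probabilities. Write $\theta^*=\theta_1^*$, and suppose that $u=h^*(z)-\eta$ satisfies $|u|\le\delta$. Let $r_a=y-g(a\theta^*+\eta)$ be the residual in arm $a\in\{0,1\}$. The usual orthogonal estimating equation has bias
$$\frac{\mathbb E r_1}{g'(\theta^*+\eta)}-\frac{\mathbb E r_0}{g'(\eta)}=\frac12\Big\{\frac{g''}{g'}(\theta^*+\eta)-\frac{g''}{g'}(\eta)\Big\}\,\mathbb Eu^2+O(\delta^3).$$
Within one arm, $\mathbb Eu^2$ cannot be separated from the unknown noise variance. Across arms, the noise variance cancels:
$$\mathbb Er_1^2-\mathbb Er_0^2=\big\{g'(\theta^*+\eta)^2-g'(\eta)^2\big\}\,\mathbb Eu^2+O(\delta^3).$$
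Thus the bias can be removed whenever the link has different slopes in the two arms. If $g''\ne0$, the slopes agree only at $\theta^*=0$, where the bias also vanishes. If $g$ has an inflection point, the slopes can agree while the bias does not vanish.

We carry this correction to every order, uniformly in $\theta^*$ and under adaptive sampling. We then identify the links for which its variance stays bounded as the order grows.

### 1.2. Related work

#### 1.2.1. Inference in adaptive experiments

Least squares is asymptotically normal under a stability condition on the design [12]. Without stability, one can reweight each round to make its conditional variance constant [16, 8, 2, 15]. We use this device as well.

The recent framework of Leiner et al. [13] covers smooth functionals of M-estimands with i.i.d. contexts. Outside a quadratic-linear special case, it assumes $o_p(n^{-1/4})$ nuisance rates. Li and Simchi-Levi [14] remove that rate requirement for linear functionals of the outcome mean. It is classical that identity and exponential links admit estimating equations that need only the selection probabilities [19].

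#### 1.2.2. Higher-order orthogonality

Mackey, Syrgkanis and Zadik [17] introduced higher-order orthogonal moments. Jin, Mackey and Syrgkanis [10] obtained arbitrary orders in the partial linear model, using polynomials built from estimated cumulants of an independent, non-Gaussian *treatment* noise. When the conditional likelihood is known, projected scores give orthogonality of any order [22, 4]; see [3] for moment-condition models.

These are the works closest to our construction. In our setting the law of the response noise is unknown, treatments are discrete, and sampling is adaptive. The correction comes from the curvature of the link.

Our lower bounds use the structure-agnostic formulation of [1], in which only the accuracy of the pilot is known. They do not rule out improvements that exploit further structure, such as higher-order influence functions for smooth nuisances [18].

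#### 1.2.3. Measurement error

The pilot error acts like a small measurement error inside the link, and moment expansions for such errors appear in [6, 7]. Correcting a function of the response for additive noise is a standard technique [21]. Schennach and Hu [20] showed that non-linearity and independence identify an errors-in-variables regression outside an exceptional family of functions. Their model differs from ours, but the source of identification is similar.

### 1.3. Contributions and organization

Theorem 1 classifies all smooth links with positive derivative by the pilot accuracy needed for $\sqrt n$-consistency. Theorem 2 gives asymptotic normality at any polynomial pilot rate, under a curvature condition and non-degenerate noise. Theorem 3 gives the optimal variance for links with non-vanishing curvature, at Gaussian noise and a non-zero effect, in i.i.d. designs. Section 3 treats Hölder nuisances and dense high-dimensional ones. Proofs are in Appendices A–C.

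All of our upper bounds use the assumption that the noise is i.i.d. The non-linear results of [15] also allow a known mean-dependent variance, such as that of a binary response. Our results do not cover that case.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\varphi$ for the standard normal density. The Hermite polynomials $\mathrm{He}_j$ are monic, with $\int \mathrm{He}_j^2\varphi=j!$. Constants $c,C>0$ may change from line to line. They depend only on $g$, on the order $k$ introduced below, and on the constants in the assumptions.

## 2. Main results

### 2.1. Problem set-up

Let $\mathcal F_{i-1}$ be the history before round $i$, and let $\mathcal H_i=\mathcal F_{i-1}\vee\sigma(z_i)$. Write $\mathbb E_i$ for expectation given $\mathcal H_i$. The law of $z_i$ given the history is arbitrary and unknown. The probabilities $p_{ia}=\mathbb P(a_i=a\mid\mathcal H_i)$ are observed.

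Our target is $\theta^*:=\theta_1^*$, and we use only arms $0$ and $1$. Each other arm can be treated in the same way.

Fix a compact interval $J$ with non-empty interior, and suppose that $h^*(z)$ and $\theta^*+h^*(z)$ lie in $J$ for all $z$. The link is $C^\infty$ near $J$, with $g'>0$. Only its values on $J$ matter, so we extend it to $\mathbb R$ with the same properties. If $g''$ has no zero in $J$, we choose the extension so that $g''$ has no zero in $\mathbb R$. This is done by extending $\log g'$ with non-vanishing derivative.

A *pilot* is an observed sequence of $\mathcal H_i$-measurable variables $\eta_i\in J$, such as the predictions of a regression fitted to earlier data. Put
$$u_i=h^*(z_i)-\eta_i,\qquad q_i=\min(p_{i0},p_{i1}).$$

**(NOI)** The noise $\varepsilon_i$ is independent of $(\mathcal H_i,a_i)$ and has an unknown law $Q$ that does not depend on $i$. It satisfies $\mathbb E\varepsilon=0$ and $\mathbb E e^{\varepsilon^2/\Lambda}\le2$, for a fixed $\Lambda\ge4$.

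**(SEL($t$))** We have $q_i\ge c_0n^{-2t}$ for all $i$, where $c_0\in(0,\frac12]$ and $t\in[0,\frac12)$.

In all asymptotic statements, the experiment may change with $n$, provided that $g$, $J$ and the constants in the assumptions stay fixed.

### 2.2. Classification of link functions

Let $\mathcal P_n(\delta)$ be the set of experiments that satisfy (NOI), (SEL($0$)) and $\max_i|u_i|\le\delta$. We say that a sequence of accuracies $(\delta_n)$ *suffices* if there are estimators $\hat\theta_n$ such that
$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(\delta_n)}P\big(\sqrt n\,|\hat\theta_n-\theta^*|>L\big)=0 .$$
We call $g$ *elementary* if, on $J$, it has one of the forms
$$A_0+A_1u,\qquad A_0+A_1e^{A_2u},\qquad A_0\pm\sqrt{A_1+A_2u}.$$

**Theorem 1.** *Exactly one of the following cases holds.*

*(a) The link is elementary. Then every sequence $(\delta_n)$ suffices.*

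*(b) The link is not elementary, and $g''$ has no zero in $J$. Then $(\delta_n)$ suffices if and only if $\delta_n=O(n^{-\alpha})$ for some $\alpha>0$.*

*(c) The link is not affine on $J$, and $g''$ has a zero in $J$. Then $(\delta_n)$ suffices if and only if $\delta_n=O(n^{-1/4})$.*

*The necessity claims hold already for i.i.d. contexts with $p_{i0}=p_{i1}=\frac12$.*

See Appendix A.1 for the proof.

**Examples.** Case (b) contains the softplus link. On positive intervals it also contains the logarithm, the Michaelis–Menten curve $u/(1+u)$, and the powers $u^p$ with $p>0$ and $p\notin\{\frac12,1\}$. The logistic and probit curves belong to case (c) if $0\in J$, and to case (b) otherwise.

**Role of the assumptions.** The next result quantifies the obstruction at an inflection point. It also shows that case (b) depends on the noise law being the same in both arms.

**Proposition 1.** *Suppose that either (i) $g''$ takes both signs on $J$, or (ii) $g$ is neither affine nor exponential on $J$, and $\mathcal P_n(\delta)$ is enlarged to let $Q$ depend on the arm. Then, for all small $\delta$ and all $n\ge2$,*
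$$\inf_{\hat\theta}\sup_{P\in\mathcal P_n(\delta)}P\big(|\hat\theta-\theta^*|\ge c\delta^2\big)\ge\tfrac13 .$$

See Appendix B.1 for the proof.

### 2.3. Inference at any polynomial pilot rate

#### 2.3.1. Constructing the score function

Fix an order $k\ge1$. For $(\theta,\eta)\in\mathbb R^2$ and $a\in\{0,1\}$, define
$$v_a(u)=g(a\theta+\eta+u)-g(a\theta+\eta),\qquad \kappa(\theta,\eta)=\int_0^1g''(\eta+s\theta)\,ds .$$
Thus $v_a(u)$ is the shift in the mean of arm $a$ caused by a pilot error $u$. Also, $\theta\kappa=g'(\theta+\eta)-g'(\eta)$.

Let $\Pi_k$ be the space of polynomials in $v$ of degree at most $k$ that vanish at zero. Since $v_0'(0)>0$, each $F\in\Pi_k$ determines a unique $\mathsf TF\in\Pi_k$ such that
$$F(v_1(u))-(\mathsf TF)(v_0(u))=O(|u|^{k+1}). \tag{2}$$
The map $\mathsf T$ is linear, depends smoothly on $(\theta,\eta)$, and equals the identity at $\theta=0$. It is triangular: $\mathsf Tv^j$ is $\lambda^jv^j$ plus higher powers, where $\lambda=g'(\theta+\eta)/g'(\eta)$.

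It follows that $\mathsf L=(\mathsf T-\mathsf I)/\theta$ extends smoothly to $\theta=0$. Its diagonal entries are
$$\kappa\,(1+\lambda+\dots+\lambda^{j-1})/g'(\eta),\qquad j=1,\dots,k.$$
Hence $\mathsf L$ is invertible whenever $\kappa\ne0$, including at $\theta=0$. Inverting it solves, to order $k$, a linear functional equation near a fixed point, a classical problem in iteration theory [11].

Put $\rho=\kappa/\{g'(\eta)g'(\theta+\eta)\}$, and define
$$F_1=\rho\,\mathsf L^{-1}v,\qquad F_l=\mathsf L^{-1}v^l\quad(2\le l\le k),\qquad G_l=\mathsf TF_l\quad (1\le l\le k).$$
By construction,
$$F_l'(0)\,g'(\theta+\eta)=\mathbf 1\{l=1\},\qquad G_1-F_1=\theta\rho v,\qquad G_l-F_l=\theta v^l\quad(l\ge2). \tag{3}$$
For $k=1$ we get $F_1=v/g'(\theta+\eta)$, and we use this formula also where $\kappa=0$.

Next we correct for the noise. Let $m_j=\mathbb E\varepsilon^j$, and let $\partial$ denote differentiation. For a polynomial $F$ of degree at most $k$,
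$$\mathbb EF(v+\varepsilon)=(\mathsf MF)(v),\qquad \mathsf M=\sum_{j=0}^k\frac{m_j}{j!}\partial^j .$$
For $b=(b_2,\dots,b_k)$, let $\mathsf B_b=\mathsf I+\sum_{j=2}^kb_j\partial^j$. There is a unique $b^*$ for which $\mathsf B^*:=\mathsf B_{b^*}$ inverts $\mathsf M$ on these polynomials. It is a polynomial function of $m_2,\dots,m_k$.

With $\beta=(\theta,b)$ and $\beta^*=(\theta^*,b^*)$, our score function $\psi_i(\beta)\in\mathbb R^k$ has coordinates
$$\psi_{il}(\beta)=\frac{\mathbf 1\{a_i=1\}}{p_{i1}}(\mathsf B_bF_l)\big(y_i-g(\theta+\eta_i)\big)-\frac{\mathbf 1\{a_i=0\}}{p_{i0}}(\mathsf B_bG_l)\big(y_i-g(\eta_i)\big), \tag{4}$$
where $F_l$ and $G_l$ are computed at $(\theta,\eta_i)$. If $u_i=0$, the conditional covariance of $\psi_i(\beta^*)$ is the matrix $\Sigma_i$ with entries
$$(\Sigma_i)_{ll'}=\frac1{p_{i1}}\int(\mathsf B^*F_l)(\mathsf B^*F_{l'})\,dQ+\frac1{p_{i0}}\int(\mathsf B^*G_l)(\mathsf B^*G_{l'})\,dQ. \tag{5}$$
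We use (5) to define $\Sigma_i$ for every $u_i$. It involves the unknowns only through $\theta^*$ and $m=(m_2,\dots,m_{2k})$.

#### 2.3.2. Asymptotic normality

We need enough rounds in which $\mathsf L$ is invertible.

**(CUR)** One of the following holds.

- (a) Either $k=1$, or $g''$ has no zero in $J$.
- (b) For given constants $\kappa_0,c_1>0$, with probability tending to one, at least $2c_1n$ rounds satisfy $|\kappa(\theta^*,h^*(z_i))|\ge2\kappa_0$.

**Algorithm 1.**

1. Let $n_1=\lceil n/\log n\rceil$. Compute the crude estimates
$$\hat\theta^0\in\arg\min_{\theta\in J-J}\Big|\sum_{i\le n_1}\Big\{\frac{\mathbf 1\{a_i=1\}y_i}{p_{i1}}-g(\theta+\eta_i)\Big\}\Big|,\qquad \hat m_j=\frac1{n_1}\sum_{i\le n_1}\frac{\mathbf 1\{a_i=0\}}{p_{i0}}\big(y_i-g(\eta_i)\big)^j$$
for $2\le j\le 2k$. Substitute them into $\beta^*$ and $\Sigma_i$ to obtain $\hat\beta^0$ and $\hat\Sigma_i$.

2. Under (CUR)(a), let $I$ consist of the remaining $n_2=n-n_1$ rounds. Under (CUR)(b), let $I$ consist of the first $n_2=\lfloor c_1n\rfloor$ rounds $i>n_1$ with $|\kappa(\hat\theta^0,\eta_i)|\ge\kappa_0$.

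3. Let $\hat\beta=(\hat\theta,\hat b)$ minimize $\|\sum_{i\in I}\sqrt{q_i}\,\psi_i(\beta)\|$ over the closed ball $\mathbb B$ of radius $1/\log n$ around $\hat\beta^0$.

4. With $w_i=(\hat\Sigma_i)_{11}^{-1/2}$, return
$$\tilde\theta=\hat\theta+\frac{\sum_{i\in I}w_i\psi_{i1}(\hat\beta)}{\sum_{i\in I}w_i}.$$

Any quantity that is undefined is set to zero. We measure the pilot error by
$$R_n=\sum_{i=1}^n\sqrt{q_i}\,|u_i|^{k+1}.$$

**(NUI($k$))** We have $R_n=o_p(\sqrt n)$.

**(VAR)** The smallest eigenvalue of the moment matrix $(m_{j+j'})_{0\le j,j'\le k}$ is bounded away from zero.

A pilot with sup-norm error $O_p(n^{-\alpha})$ satisfies (NUI($k$)) once $k+1>1/(2\alpha)$. Condition (VAR) holds for any fixed noise law with at least $k+1$ support points.

**Theorem 2.** *Suppose that (NOI), (SEL($t$)) and (CUR) hold.*

*(a) If $R_n=O_p(\sqrt n)$, then $\hat\theta-\theta^*=O_p\big(\sqrt n/\sum_{i\in I}\sqrt{q_i}\big)=O_p(n^{t-1/2})$.*

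*(b) If (NUI($k$)) and (VAR) hold, then*
$$\Big(\frac1{\sqrt{n_2}}\sum_{i\in I}w_i\Big)(\tilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,1). \tag{6}$$

See Appendix A.2 for the proof.

**Confidence intervals.** The interval $\tilde\theta\pm1.96\sqrt{n_2}/\sum_{i\in I}w_i$ has asymptotic coverage 95%, without any stability condition. This includes effects at or near zero.

**Exploration.** For non-linear links, [15] requires an exploration exponent below $\frac14$ and a control probability bounded away from zero. Theorem 2 allows the full range $t<\frac12$ of their linear theory, in both arms. It replaces their identifiability and eigenvalue conditions by (CUR).

**Sigmoid links.** For the logistic and probit curves, $\kappa(\theta,\eta)=0$ only when $\eta=-\theta/2$. In a fixed model with i.i.d. contexts, (CUR)(b) therefore holds for small $\kappa_0$ and $c_1$ unless $h^*(z)=-\theta^*/2$ almost surely. For these links, the barrier in Theorem 1(c) comes from nuisance functions that concentrate near this single value.

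### 2.4. Optimal variance

In a stable design, the variance can be reduced by pooling all $k$ scores:
$$\bar\theta=\hat\theta+e_1^\top\Big(\sum_{i\in I}\hat\Sigma_i^{-1}\Big)^{-1}\sum_{i\in I}\hat\Sigma_i^{-1}\psi_i(\hat\beta).$$

For the lower bound, a *reference design* has two arms and i.i.d. contexts $z=(x,\zeta)$, where $\zeta$ is uniform on $[0,1]$ and independent of $x$. The pilot $\eta(x)$ and the probabilities $p_a(x)\ge c_0$ depend only on $x$. We fix $\theta_0\ne0$ such that $\eta(x)$ and $\theta_0+\eta(x)$ stay in a compact subset of the interior of $J$. Let $\Sigma(x)$ be the matrix (5) at $\theta_0$ and $Q=\mathcal N(0,1)$, and put
$$V_k=\big[\{\mathbb E\,\Sigma(x)^{-1}\}^{-1}\big]_{11}.$$
A sequence of experiments with this design is *local* if $\theta^*=\theta_0+O(n^{-1/2})$, $\|h^*-\eta\|_\infty\le\delta_n$, and the noise density divided by $\varphi$ tends to one uniformly.

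**Theorem 3.** *Suppose that $g''$ has no zero in $J$.*

*(a) Assume (NOI), (SEL($0$)), (NUI($k$)) and (VAR). If $n^{-1}\sum_i\Sigma_i^{-1}$ converges in probability to a deterministic matrix $\mathcal I$, then $\sqrt n(\bar\theta-\theta^*)\xrightarrow{d}\mathcal N(0,(\mathcal I^{-1})_{11})$.*

*(b) Fix a reference design, and suppose that $\sqrt n\,\delta_n^k\to\infty$. If an estimator satisfies $\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,V)$ along every local sequence, then $V\ge V_k$. If also $\sqrt n\,\delta_n^{k+1}\to0$, then $\bar\theta$ attains $V=V_k$.*

See Appendix A.3 for the proof. In particular, $V_k$ is the optimal variance for $\delta_n=n^{-\alpha}$ when $\frac1{2(k+1)}<\alpha<\frac1{2k}$.

## 3. Consequences for specific models

In this section, we assume (NOI) and (SEL($t$)), as well as (VAR) and (CUR) for the order $k$ that is used.

### 3.1. Nonparametric nuisance

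**Corollary 1.** *Suppose that $z_i\in[0,1]^d$ with $d$ fixed, and that $|h^*(z)-h^*(z')|\le C\|z-z'\|^s$ for some $s\in(0,1]$. There are an explicit pilot and an order $k$, depending only on $(s,d,t)$, for which (6) holds.*

No relation between the smoothness $s$ and the dimension $d$ is needed, and the contexts may be chosen by any adaptive rule. By comparison, the usual nonparametric rate $n^{-s/(2s+d)}$ is $o(n^{-1/4})$ only when $s>d/2$.

### 3.2. Dense high-dimensional nuisance

**Corollary 2.** *Suppose that $h^*(z)=\langle z,\vartheta^*\rangle$ on $\mathbb R^d$, where $\|z_i\|_\infty\le1$ and $\|\vartheta^*\|_1\le R$ for a known constant $R$. Suppose that, for every unit vector $v$,*
$$\mathbb E[\langle z_i,v\rangle^2\mid\mathcal F_{i-1}]\ge c,\qquad \mathbb E[e^{\langle z_i,v\rangle^2/\Lambda}\mid\mathcal F_{i-1}]\le2 .$$
*Let $\log d\le n^{1-2t-\epsilon}$ for some $\epsilon\in(0,1-2t)$, and let $k+1>2/\epsilon$. Then (6) holds when Algorithm 1 is applied to the second half of the data, with an explicit pilot fitted to the first half.*

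No sparsity is assumed. The corresponding result in [15] requires $\|\vartheta^*\|_0\sqrt{\log d}=o(n^{1/4-2t})$. Both corollaries are proved in Appendix B.

## 4. Discussion

With i.i.d. noise and known selection probabilities bounded below, the link determines which of three pilot requirements applies: none, some polynomial rate, or $n^{-1/4}$. The upper bounds hold for adaptive designs and the lower bounds for i.i.d. designs. Hence adaptivity does not change the required accuracy.

Several questions remain. In case (b), we have not determined the minimax rate when $\delta_n$ decays more slowly than every power of $n$. The order $k$ is chosen from a bound on the pilot rate, and $V_k$ can grow quickly with $k$, so a data-driven choice would be useful. It would also be interesting to find the corresponding classification when the noise law depends on the mean in a partly known way.

## Appendix A. Proofs of the theorems

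The lower bounds in Theorems 1 and 3 rest on the following lemma, proved in Appendix C.1. The *affinity* of two laws is $\int\sqrt{dP\,dP'}$.

**Lemma 1.** *Take any link and a reference design with $\inf_x|\kappa(\theta_0,\eta(x))|>0$. Suppose that $\sqrt n\,\delta_n^k\to\infty$. For every $s>0$ and $\iota>1/V_k$, there are two sequences of priors on local experiments, with $\theta^*=\theta_0$ and $\theta^*=\theta_0+s/\sqrt n$ respectively, whose mixture laws have affinity at least $e^{-s^2\iota/8}-o(1)$. The same statement holds along subsequences.*

### A.1. Proof of Theorem 1

Non-affine elementary links have $g''\ne0$ on $J$, so the three cases are exclusive and exhaustive.

#### A.1.1. Sufficiency

For affine and square-root links, $g^{-1}$ agrees on $g(J)$ with a polynomial $P$ of degree at most two. Then $\mathbb EP(\mu+\varepsilon)-P(\mu)$ does not depend on $\mu$. Consequently,
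$$\Big(\frac{\mathbf 1\{a_i=1\}}{p_{i1}}-\frac{\mathbf 1\{a_i=0\}}{p_{i0}}\Big)P(y_i)$$
has conditional mean $\theta^*$ and bounded conditional variance. Its average is uniformly $\sqrt n$-consistent.

For $g(u)=A_0+A_1e^{A_2u}$ and $a\in\{0,1\}$, we have
$$S_a:=\frac1n\sum_i\frac{\mathbf 1\{a_i=a\}}{p_{ia}}\frac{y_i-A_0}{A_1}=e^{aA_2\theta^*}\frac1n\sum_ie^{A_2h^*(z_i)}+O_p(n^{-1/2}).$$
The leading term is bounded away from zero and infinity. Hence $A_2^{-1}\log(S_1/S_0)$ is uniformly $\sqrt n$-consistent.

In case (b), choose $k$ with $(k+1)\alpha\ge\frac12$. In case (c), choose $k=1$. Then (CUR)(a) holds and $R_n=O(\sqrt n)$. Theorem 2(a), whose proof does not use Theorem 1, gives $\sqrt n$-consistency along every sequence of experiments. This is equivalent to the required uniformity.

#### A.1.2. A necessary condition

Write $F_1=\sum_{j=1}^kf_j(\theta,\eta)v^j$. By triangularity, $f_j$ is the same for all orders $k\ge j$. It is smooth on the set $\{\kappa\ne0\}$.

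Take a reference design with a constant pilot $\eta$ and $p_0=p_1=\frac12$. For Gaussian noise, $\mathsf B^*v^j=\mathrm{He}_j$. Therefore
$$V_k=\Sigma_{11}\ge\sum_{j\le k}j!\,f_j(\theta_0,\eta)^2.$$

Suppose that $(\delta_n)$ suffices. Choose $L$ so that $P(\sqrt n|\hat\theta_n-\theta^*|>L)\le\frac1{10}$ on $\mathcal P_n(\delta_n)$ for all large $n$. Let $k$ satisfy $\limsup\sqrt n\,\delta_n^k=\infty$, and apply Lemma 1 with $s=3L$ along a subsequence. The local experiments eventually belong to $\mathcal P_n(\delta_n)$, because $\int e^{r^2/4}\varphi(r)\,dr=\sqrt2<2$.

The estimator yields a test between the two mixtures with both error probabilities at most $\frac1{10}$. Their affinity is therefore at most $2/\sqrt{10}$. Thus $e^{-9L^2/(8V_k)}\le2/\sqrt{10}$, which gives $V_k\le3L^2$ and
$$\sum_{j\le k}j!\,f_j(\theta,\eta)^2\le3L^2. \tag{7}$$
This holds whenever $\theta\ne0$, $\kappa(\theta,\eta)\ne0$, and $\eta$ and $\theta+\eta$ are interior to $J$. By continuity, it also holds at $\theta=0$ for interior $\eta$ with $g''(\eta)\ne0$.

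We now compute $F_1$ at $\theta=0$. Put $U=g'\circ g^{-1}$ and $\mu=g(\eta)$, so that $U'(\mu)=g''(\eta)/g'(\eta)$. Differentiate the Taylor coefficients in (2) with respect to $\theta$ at $\theta=0$. This shows that $\mathsf LF$ is the degree-$k$ Taylor polynomial of $F'(v)\{U(\mu+v)-U(\mu)\}$. Hence, at $\theta=0$,
$$F_1'(v)\{U(\mu+v)-U(\mu)\}=\frac{U'(\mu)}{U(\mu)}\,v+O(|v|^{k+1}). \tag{8}$$

#### A.1.3. Necessity in case (c)

Suppose that $(\delta_n)$ suffices and is not $O(n^{-1/4})$. Then (7) holds with $k=2$. Comparing coefficients in (8) gives
$$f_2(0,\eta)=-\frac{U''(\mu)}{4U(\mu)U'(\mu)}.$$
Thus $|U''|\le C|U'|$ at every interior point of $g(J)$ where $U'\ne0$. This set of points is non-empty, because $g$ is not affine.

On each component of this set, $\log|U'|$ is Lipschitz, so $U'$ cannot vanish at an endpoint of the component. Therefore $U'$ has no zero in $g(J)$. This contradicts the assumption that $g''$ has a zero in $J$.

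#### A.1.4. Necessity in case (b)

Suppose that $g''$ has no zero in $J$, and that $(\delta_n)$ suffices but is not $O(n^{-\alpha})$ for any $\alpha>0$. Then (7) holds for every $k$, with the same $L$. Hence
$$F(v)=\sum_{j\ge1}f_j(\theta,\eta)v^j$$
is an entire function, and $|f_j|\le C/\sqrt{j!}$ uniformly in $(\theta,\eta)$. We show in three steps that $g$ is elementary.

**Step 1: $U$ extends to a meromorphic function.** Take $\theta=0$, and put $\Phi_\mu=U(\mu)F'$ for $\mu$ interior to $g(J)$. This function is entire, and $\Phi_\mu(0)=1$. By the coefficient bound, there is an $r>0$ such that $|\Phi_\mu|\ge\frac12$ on the disc $|v|\le r$ for every $\mu$.

By (8), the Taylor series of $U$ at $\mu$ is that of the meromorphic function
$$\xi\mapsto U(\mu)+U'(\mu)\frac{\xi-\mu}{\Phi_\mu(\xi-\mu)}. \tag{9}$$
Cauchy's estimates give $|U^{(j)}(\mu)|\le Cj!\,r^{-j}$, uniformly in $\mu$. Therefore $U$ is real-analytic, and it agrees with (9) near $\mu$. By the identity theorem, (9) is the same meromorphic function on $\mathbb C$ for all $\mu$. We denote it again by $U$.

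**Step 2: $U$ is a Möbius function.** Since $\Phi_\mu$ is entire and $U'(\mu)\ne0$, formula (9) shows that $U$ takes the value $U(\mu)$ at exactly one point of $\mathbb C$. These values fill an interval.

By Picard's theorem, a transcendental meromorphic function takes all but at most two values infinitely often. Thus $U$ is rational. A rational function of degree $D$ takes all but finitely many values at $D$ distinct points of $\mathbb C$, so $U$ has degree one.

It follows that $(g^{-1})'=1/U$ is a Möbius function with real coefficients. If its pole is at infinity, then $g^{-1}$ is quadratic and $g$ is a square-root link. Otherwise, we may subtract a constant from $g$, which changes neither $v_a$ nor $F$, and write
$$(g^{-1})'(\xi)=A_1(A_2+1/\xi),\qquad A_1\ne0,\quad 0\notin g(J).$$
If $A_2=0$, then $g$ is exponential. It remains to exclude $A_2\ne0$.

**Step 3: the case $A_2\ne0$ is impossible.** Now take $\theta\ne0$, with $\eta$ and $\theta+\eta$ interior to $J$. Let $F$ be the corresponding entire function, and let $G=F+\theta\rho v$. By (2) and (3) for all $k$, and by analyticity, $F(v_1(u))=G(v_0(u))$ for small $u$.

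Put $\mu_a=g(a\theta+\eta)$ and $H_a(v)=(1+v/\mu_a)e^{A_2v}$. Integrating $(g^{-1})'$ gives $u=A_1\log H_a(v_a(u))$. Hence the points $(v_0(u),v_1(u))$ lie on the curve
$$X=\{(v,v')\in\mathbb C^2:H_0(v)=H_1(v')\}.$$
We claim that $G(v)=F(v')$ on all of $X$. With $x=v'-v$, the equation of $X$ becomes
$$v\Big(\frac{e^{A_2x}}{\mu_1}-\frac1{\mu_0}\Big)=1-\Big(1+\frac x{\mu_1}\Big)e^{A_2x}. \tag{10}$$
Suppose that the coefficient of $v$ and the right side both vanish at some $x$. Then $e^{A_2x}=\mu_1/\mu_0$ and $x=\mu_0-\mu_1$. This would give
$$\theta=A_1\log\{(\mu_1/\mu_0)e^{A_2(\mu_1-\mu_0)}\}=0,$$
which we have excluded.

Therefore (10) parametrizes all of $X$ as $(v(x),v(x)+x)$, where $v(x)$ is holomorphic on the complement of a discrete set. This domain is connected and contains zero. Since $v_1'(0)\ne v_0'(0)$, the values $x=v_1(u)-v_0(u)$ cover a real interval around zero. The function $F(v(x)+x)-G(v(x))$ vanishes on that interval, and hence everywhere. This proves the claim.

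Finally, let $v$ be real with $A_2v\to-\infty$, so that $H_0(v)\to0$ and $H_1(v)\to0$. Since $H_1$ is an open map vanishing at $-\mu_1$, the equation $H_1(v')=H_0(v)$ has a bounded solution $v'$. Thus $G(v)=F(v')$ stays bounded. Exchanging the roles of the arms shows that $F(v)$ stays bounded too. But $G(v)-F(v)=\theta\rho v$ is unbounded, a contradiction. ∎

### A.2. Proof of Theorem 2

#### A.2.1. Preliminary estimates

Assume that $R_n=O_p(\sqrt n)$. By Jensen's inequality and (SEL($t$)),
$$\frac1n\sum_{i\le n}|u_i|\le(Cn^{t-1}R_n)^{1/(k+1)}=O_p(n^{-c}). \tag{11}$$

Consider the averages in Step 1, with the first evaluated at $\theta^*$. Their martingale parts are $O_p(n^t/\sqrt{n_1})$. Their biases are $O(n_1^{-1}\sum_i|u_i|)$. The first average has $\theta$-derivative at most $-c$ on $J-J$. Therefore $|\hat\theta^0-\theta^*|+\|\hat m-m\|=O_p(n^{-c})$, and the event
$$\mathcal E=\{\beta^*\in\mathbb B,\ \|\hat m-m\|\le1/\log n\}\in\mathcal F_{n_1}$$
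has probability tending to one. We work on $\mathcal E$, and set all weights to zero on its complement.

Under (CUR)(b) and for large $n$, a round with $|\kappa(\theta^*,h^*(z_i))|\ge2\kappa_0$ can fail the test in Step 2 only if $|u_i|\ge c$. By (11), there are $o_p(n)$ such rounds. Hence $|I|=n_2$ with probability tending to one.

Under either form of (CUR), the event $\{i\in I\}$ is $\mathcal H_i$-measurable. If $k\ge2$, then $|\kappa(\theta,\eta_i)|\ge c$ for all $i\in I$ and $\beta\in\mathbb B$, once $n$ is large. So, for every $k$, the coefficients of $F_l$ and $G_l$ and their $\theta$-derivatives are uniformly bounded.

Put $W=\sum_{i\in I}\sqrt{q_i}$. With probability tending to one, $W\ge cn^{1-t}$. A second use of Jensen's inequality gives
$$\frac1W\sum_{i\in I}\sqrt{q_i}\,|u_i|\le(R_n/W)^{1/(k+1)}=o_p(1). \tag{12}$$

#### A.2.2. Main argument

On polynomials of degree at most $k$, write $\mathsf M\mathsf B_b=\mathsf I+\Gamma$, where $\Gamma=\sum_{j=2}^k\gamma_j\partial^j$. The vector $\gamma$ is linear in $b-b^*$, with bounded coefficients. Define
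$$d(\beta)=\big(\theta^*-\theta,\ -2!\,\theta\gamma_2,\ \dots,\ -k!\,\theta\gamma_k\big)^\top,\qquad \xi_i=\psi_i(\beta^*)-\mathbb E_i\psi_i(\beta^*).$$
Errors in the noise moments enter $d(\beta)$ multiplied by $\theta$. This is why the argument remains valid at $\theta^*=0$, where the scores do not identify those moments. The next lemma is proved in Appendix C.2.

**Lemma 2.** *Let $\omega_i$ be $\mathcal H_i$-measurable, with $|\omega_i|\le C\sqrt{q_i}$. Under the assumptions of Theorem 2(a), we have $\sum_{i\in I}\omega_i\xi_i=O_p(\sqrt n)$. Moreover, uniformly over $\beta\in\mathbb B$,*
$$\Big\|\sum_{i\in I}\omega_i\{\psi_i(\beta)-d(\beta)-\xi_i\}\Big\|\le CR_n+o_p(\sqrt n)+o_p(W)\,\|d(\beta)\|. \tag{13}$$

**Part (a).** Take $\omega_i=\sqrt{q_i}$. Since $d(\beta^*)=0$, the objective in Step 3 is $O_p(\sqrt n)$ at $\beta^*$, and hence also at $\hat\beta$. By (13),
$$\|d(\hat\beta)\|=O_p(\sqrt n/W). \tag{14}$$
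The first coordinate of (14) is the claim.

**Part (b).** Combining (13), (14) and (NUI($k$)) gives, for any weights as in Lemma 2,
$$\sum_{i\in I}\omega_i\psi_i(\hat\beta)=\Big(\sum_{i\in I}\omega_i\Big)d(\hat\beta)+\sum_{i\in I}\omega_i\xi_i+o_p(\sqrt n). \tag{15}$$

Both $(F_l)$ and $(G_l)$ are triangular bases of $\Pi_k$, with bounded coefficients and with diagonal entries bounded away from zero. The operator $\mathsf B^*$ has the bounded inverse $\mathsf M$. Thus (VAR) and the smoothness of formula (5) yield, for $i\in I$,
$$c\,\mathsf I\preceq q_i\Sigma_i\preceq C\,\mathsf I,\qquad q_i\|\hat\Sigma_i-\Sigma_i\|\le\frac C{\log n},\qquad q_i\|\mathbb E_i\xi_i\xi_i^\top-\Sigma_i\|\le C|u_i|. \tag{16}$$
For the last bound, note that at $\beta^*$ the residual in arm $a$ is $v_a(u_i)+\varepsilon_i$.

In particular, $w_i\asymp\sqrt{q_i}$. The first coordinate of (15), with $\omega_i=w_i$, now reads
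$$\Big(\sum_{i\in I}w_i\Big)(\tilde\theta-\theta^*)=\sum_{i\in I}w_i\xi_{i1}+o_p(\sqrt n).$$
By (11) and (16), $n_2^{-1}\sum_{i\in I}w_i^2\,\mathbb E_i\xi_{i1}^2\to1$ in probability. Since $\mathbb E_i\xi_{i1}^4\le Cq_i^{-3}$, we also have
$$n_2^{-2}\sum_{i\in I}w_i^4\,\mathbb E_i\xi_{i1}^4\le Cn^{2t-1}\to0.$$
These two facts verify the conditional variance and Lindeberg conditions of the martingale central limit theorem [9, Corollary 3.1]. This proves (6). ∎

### A.3. Proof of Theorem 3

**Part (a).** When $t=0$, the entries of $\hat\Sigma_i^{-1}$ are admissible weights in (15). Hence
$$\bar\theta-\theta^*=e_1^\top\Big(\sum_{i\in I}\hat\Sigma_i^{-1}\Big)^{-1}\Big\{\sum_{i\in I}\hat\Sigma_i^{-1}\xi_i+o_p(\sqrt n)\Big\}.$$
By (11) and (16), the matrix $n^{-1}\sum_{i\in I}\hat\Sigma_i^{-1}$ and the predictable covariation of $n^{-1/2}\sum_{i\in I}\hat\Sigma_i^{-1}\xi_i$ both converge to $\mathcal I\succ0$. The conditional fourth moments of $\xi_i$ are bounded. The martingale central limit theorem gives the claim.

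**Part (b).** Convergence along every local sequence implies convergence under the mixtures in Lemma 1. Under these mixtures, $\sqrt n(\hat\theta_n-\theta_0)$ tends to $\mathcal N(0,V)$ and $\mathcal N(s,V)$ respectively. The affinity of these limits is $e^{-s^2/(8V)}$, interpreted as zero if $V=0$.

Affinity cannot decrease under a measurable map, and it is upper semicontinuous under weak convergence. Thus $e^{-s^2/(8V)}\ge e^{-s^2\iota/8}$ for every $\iota>1/V_k$, which gives $V\ge V_k$.

If $\sqrt n\,\delta_n^{k+1}\to0$, every local sequence satisfies the assumptions of part (a). By the law of large numbers and continuity, $\mathcal I=\mathbb E\,\Sigma(x)^{-1}$. ∎

## Appendix B. Proofs of the proposition and corollaries

### B.1. Proof of Proposition 1

We use the following standard construction, here and in Appendix C.1.

**Cell construction.** Suppose that the pilot error should have law $\nu_x$ given $x$. Split $[0,1]$ into $n^4$ equal cells, and attach an independent uniform variable to each cell. Let $h^*(x,\zeta)-\eta(x)$ be the quantile function of $\nu_x$, evaluated at the variable attached to the cell containing $\zeta$.

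Given that the $n$ contexts fall in different cells, the pilot errors are conditionally independent with the required laws. Hence the mixture is within $n^{-2}$ in total variation of the model in which each error is drawn afresh.

Now put
$$D_\delta(\alpha)=\frac{g(\alpha+\delta)-g(\alpha-\delta)}2,\qquad M_\delta(\alpha)=g^{-1}\Big(\frac{g(\alpha+\delta)+g(\alpha-\delta)}2\Big)=\alpha+\frac{\delta^2}2\frac{g''}{g'}(\alpha)+O(\delta^3).$$
Take interior points $\alpha_0,\alpha_1$ of $J$, the constant pilot $\alpha_0$, and $p_0=p_1=\frac12$. Consider two models.

- In the first, $\theta^*=\alpha_1-\alpha_0$, the pilot errors are $\pm\delta$ with equal probabilities, and the noise is $\mathcal N(0,1)$.
- In the second, $h^*\equiv M_\delta(\alpha_0)$ and $\theta^*=M_\delta(\alpha_1)-M_\delta(\alpha_0)$. The noise in arm $a$ is $\mathcal N(0,1)$ plus an independent symmetric variable $\pm D_\delta(\alpha_a)$.

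The two laws of the data coincide, up to the error $n^{-2}$ above. If $g''/g'$ takes different values at $\alpha_0$ and $\alpha_1$, the two effects differ by at least $c\delta^2$. Every estimator then errs by at least half this difference with probability at least $(1-n^{-2})/2\ge\frac13$ under one of the models. Under (ii), such points exist.

Under (i), we also need $D_\delta(\alpha_0)=D_\delta(\alpha_1)$. Since $g'$ is not monotone, Sard's theorem gives a regular value of $g'$ that is crossed once upwards and once downwards. So there are interior points with $g'(\alpha_0)=g'(\alpha_1)$ and $g''(\alpha_0)g''(\alpha_1)<0$.

Since $D_\delta/\delta\to g'$ uniformly, the intermediate value theorem lets us move $\alpha_1$ by $o(1)$ so that $D_\delta(\alpha_0)=D_\delta(\alpha_1)$. The values of $g''/g'$ at the two points keep opposite signs and stay bounded away from zero. ∎

### B.2. Proof of Corollary 1

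Fix $\tau>0$ with $(d+1)\tau<\frac12-t$. Put $N=\lceil n^\tau\rceil$, and split $[0,1]^d$ into $N^d$ equal cubes.

Call round $i$ *early* if the cube containing $z_i$ has fewer than $N$ earlier control observations. In an early round, let $\eta_i$ be a fixed point of $J$. Otherwise, average the first $N$ control responses in the cube, clip the average to $g(J)$, and apply $g^{-1}$.

Observations are selected before their noise is drawn. The sub-Gaussian martingale inequality and a union bound therefore show that all the noise averages are $O(\sqrt{\log n/N})$, with probability tending to one. On this event, every round that is not early has $|u_i|\le Cn^{-\alpha}$, where $\alpha=\tau\min(s,\frac13)$.

At most $N^{d+1}$ early rounds use the control arm. Hence
$$\mathbb E\sum_{i\text{ early}}\sqrt{q_i}\le Cn^t\,\mathbb E\sum_{i\text{ early}}p_{i0}\le Cn^tN^{d+1}=o(\sqrt n).$$
Thus (NUI($k$)) holds when $(k+1)\alpha>\frac12$, and Theorem 2 applies. ∎

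### B.3. Proof of Corollary 2

Put $N=\lfloor n/2\rfloor$ and $\omega_i=\mathbf 1\{a_i=0\}/p_{i0}$. Let $\hat\vartheta$ minimize the convex function
$$\frac1N\sum_{i\le N}\omega_i\Big\{\int_0^{\langle z_i,\vartheta\rangle}g(u)\,du-y_i\langle z_i,\vartheta\rangle\Big\}$$
over $\|\vartheta\|_1\le R$. For $i>N$, let $\eta_i$ be $\langle z_i,\hat\vartheta\rangle$ clipped to $J$.

Write $\Delta=\hat\vartheta-\vartheta^*$. Since $g'\ge c$ on $[-R,R]$, optimality of $\hat\vartheta$ gives
$$c\,\Delta^\top\Big(\frac1N\sum_{i\le N}\omega_iz_iz_i^\top\Big)\Delta\le2R\,\Big\|\frac1N\sum_{i\le N}\omega_i\varepsilon_iz_i\Big\|_\infty .$$
The entries of $\omega_i\varepsilon_iz_i$ and of $\omega_iz_iz_i^\top-\mathbb E[z_iz_i^\top\mid\mathcal F_{i-1}]$ are martingale differences. Their conditional absolute moments of order $r\ge2$ are at most $r!(Cn^{2t})^{r-1}$. By the martingale Bernstein inequality and a union bound, their averages are uniformly
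$$O_p\big(\sqrt{n^{2t-1}\log(dn)}\big)=O_p(n^{-\epsilon/2}).$$
Using $\|\Delta\|_1\le2R$ and the lower bound on the conditional second moments, we obtain $\|\Delta\|^2=O_p(n^{-\epsilon/2})$.

The conditional sub-Gaussian bound now gives $\sum_{i>N}|u_i|^{k+1}=O_p(n^{1-\epsilon(k+1)/4})=o_p(\sqrt n)$. Theorem 2 applies. ∎

## Appendix C. Auxiliary lemmas

### C.1. Proof of Lemma 1

Replacing $\delta_n$ by $\min(\delta_n,n^{-1/(4k)})$, we may assume that $\delta_n\to0$.

**A one-parameter family.** Fix bounded measurable functions $c_1(x),\dots,c_k(x)$. Fix also $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi\varphi=\int r\chi(r)\varphi(r)\,dr=0$.

Let $\nu$ be uniform on $\{0,\delta_n/k,\dots,\delta_n\}$. Let $\pi_x$ be the signed measure on these points that has total mass zero and moments $\int u^jd\pi_x=c_j(x)$ for $1\le j\le k$. Solving the Vandermonde system shows that its total variation is $O(\delta_n^{-k})$. Since $\sqrt n\,\delta_n^k\to\infty$, the measure $\nu+\tau\pi_x$ is a probability measure for all $0\le\tau\le s/\sqrt n$, once $n$ is large.

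At parameter $\tau$, take the effect $\theta_0+\tau$, the noise density $\varphi_\tau=\varphi(1+\tau\chi)$, and pilot errors with law $\nu+\tau\pi_x$. By the cell construction in Appendix B.1, it suffices to study i.i.d. observations with conditional density
$$f_\tau(y\mid a,x)=\int\varphi_\tau\big(y-g(a(\theta_0+\tau)+\eta(x)+u)\big)\,d(\nu+\tau\pi_x)(u).$$

**Its Fisher information.** Put $r=y-g(a\theta_0+\eta(x))$. For a smooth function $\phi$, Taylor's formula gives
$$\int\phi\,d\pi_x=\sum_{j=1}^k\frac{c_j(x)}{j!}\phi^{(j)}(0)+O\Big(\delta_n\sup_{[0,\delta_n]}|\phi^{(k+1)}|\Big).$$
Apply this formula to the term of $\partial_\tau f_\tau$ in which the measure is differentiated. Along any sequence $\tau=\tau_n\in[0,s/\sqrt n]$, we obtain $f_\tau\to\varphi(r)$ and $\partial_\tau f_\tau\to\varphi(r)\ell_x(a,r)$, where
$$\ell_x(a,r)=a\,g'(\theta_0+\eta(x))\,r+\chi(r)+\sum_{j=1}^kc_j(x)N_j(a,r),\qquad N_j(a,r)=\frac1{j!}\,\partial_u^j\frac{\varphi(r-v_a(u))}{\varphi(r)}\Big|_{u=0}.$$
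Here $v_a$ is computed at $(\theta_0,\eta(x))$.

For large $n$, the argument of $\varphi_\tau$ differs from $r$ by at most one. So the same expansion gives
$$|\partial_\tau f_\tau|\le C(1+|r|)^{k+1}e^{|r|}\varphi(r),\qquad f_\tau\ge ce^{-|r|}\varphi(r).$$
By dominated convergence, the Fisher information tends to $\mathbb E\langle\ell_x,\ell_x\rangle_x$, uniformly over $0\le\tau\le s/\sqrt n$. Here
$$\langle\ell,\ell'\rangle_x=\sum_{a=0}^1p_a(x)\int\ell(a,r)\ell'(a,r)\varphi(r)\,dr.$$

**The least favorable direction.** Fix $x$. Consider the functions of $(a,r)$ that, in each arm, are polynomials of degree at most $k$ with mean zero under $\varphi$. They form a space of dimension $2k$.

This space contains $N_1,\dots,N_k$, which are linearly independent because $N_j$ has degree exactly $j$. It also contains the scores $\psi_1,\dots,\psi_k$ from (4), taken at $\theta_0$ and Gaussian noise. Their Gram matrix is $\Sigma(x)\succ0$. By (2),
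$$\langle\psi_l,N_j\rangle_x=\frac1{j!}\partial_u^j\{F_l(v_1(u))-G_l(v_0(u))\}\big|_{u=0}=0 .$$
Thus the two families span complementary orthogonal subspaces.

Take $d\in\mathbb R^k$ with $d_1=1$, and for the moment let
$$\chi=-\sum_{l=2}^k\frac{d_l}{\theta_0\,l!}\mathrm{He}_l.$$
Equation (3) and Gaussian integration by parts give $\langle\psi_l,\ell_x\rangle_x=d_l$ for every $l$ and $x$. Choose $c_j(x)$ so that $\ell_x$ is orthogonal to $N_1,\dots,N_k$. These coefficients are bounded, by compactness. Then $\langle\ell_x,\ell_x\rangle_x=d^\top\Sigma(x)^{-1}d$, and
$$\min_{d:\,d_1=1}d^\top\,\mathbb E[\Sigma(x)^{-1}]\,d=1/V_k .$$
Finally, approximate the minimizing $\chi$ in $L^2(\varphi)$ by a $C_c^\infty$ function that satisfies the two linear constraints. We can thereby make the limiting information smaller than $\iota$.

**Conclusion.** For large $n$, the Fisher information is at most $\iota$ along the whole path. Integrating $\partial_\tau\sqrt{f_\tau}$ gives
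$$\big\|\sqrt{f_{s/\sqrt n}}-\sqrt{f_0}\big\|_{L^2}^2\le\frac{s^2\iota}{4n}.$$
The affinity of the $n$-fold products is therefore at least $(1-s^2\iota/(8n))^n$, which tends to $e^{-s^2\iota/8}$. ∎

### C.2. Proof of Lemma 2

**Conditional means.** Fix $i\in I$ and $\beta\in\mathbb B$. Write $u=u_i$ and $\Delta=\theta^*-\theta$, and compute $v_a$, $F_l$ and $G_l$ at $(\theta,\eta_i)$. By (NOI),
$$\mathbb E_i\psi_{il}(\beta)=\big((\mathsf I+\Gamma)F_l\big)(v_1(u+\Delta))-\big((\mathsf I+\Gamma)G_l\big)(v_0(u))=T_1+T_2+T_3+T_4,$$
where
$$\begin{aligned}
T_1&=\big((\mathsf I+\Gamma)F_l\big)(v_1(u+\Delta))-\big((\mathsf I+\Gamma)F_l\big)(v_1(u)), & T_2&=F_l(v_1(u))-G_l(v_0(u)),\\
T_3&=(\Gamma F_l)(v_1(u))-(\Gamma F_l)(v_0(u)), & T_4&=\big(\Gamma(F_l-G_l)\big)(v_0(u)).
\end{aligned}$$
All arguments lie in fixed compact sets. We bound the four terms in turn.

- By the mean value theorem and (3), $T_1=\Delta\,\mathbf 1\{l=1\}+O\big(|\Delta|(|u|+|\Delta|+\|\gamma\|)\big)$.
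- By (2), $T_2=O(|u|^{k+1})$.
- Since $|v_1(u)-v_0(u)|\le C|\theta||u|$, we have $T_3=O(|\theta|\,\|\gamma\|\,|u|)$.
- By (3) and $\Gamma v=0$, we have $T_4=0$ for $l=1$. For $l\ge2$, we have $T_4=-l!\,\theta\gamma_l+O(|\theta|\,\|\gamma\|\,|u|)$.

Since $\|d(\beta)\|\asymp|\Delta|+|\theta|\,\|\gamma\|$, these bounds give
$$\|\mathbb E_i\psi_i(\beta)-d(\beta)\|\le C|u_i|^{k+1}+C\big(|u_i|+\|\beta-\beta^*\|\big)\|d(\beta)\|.$$
Multiply by $|\omega_i|$ and sum over $i\in I$. By (12) and $\|\beta-\beta^*\|\le2/\log n$, the total is at most $CR_n+o_p(W)\|d(\beta)\|$, uniformly over $\mathbb B$.

**Martingale terms.** Condition on $\mathcal F_{n_1}$, which fixes $\mathbb B$. Define
$$Z(\beta)=n^{-1/2}\sum_{i\in I}\omega_i\{\psi_i(\beta)-\mathbb E_i\psi_i(\beta)\}.$$
This process is affine in $b$, so we can write $Z(\beta)=Z_0(\theta)+\sum_{j=2}^kb_jZ_j(\theta)$.

Each $Z_j(\theta)$ and each derivative $Z_j'(\theta)$ is a sum of martingale differences with conditional second moments at most $C\omega_i^2/(nq_i)\le C/n$. Their second moments are therefore bounded uniformly in $\theta$. In particular, $Z(\beta^*)=O_p(1)$, which is the first claim.

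Over the range of $\theta$ in $\mathbb B$, the oscillation of $Z_j$ is at most $\int\|Z_j'(\theta)\|\,d\theta=O_p(1/\log n)$. The vector $b$ is bounded on $\mathbb B$ and varies by at most $2/\log n$. Hence
$$\sup_{\beta\in\mathbb B}\|Z(\beta)-Z(\beta^*)\|=o_p(1).$$
Together with the bound on the conditional means, this proves (13). ∎
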